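# Lower Bounds for Linear Probability Forecasting: The Regret Jumps at the Brier Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasting the probabilities of $d$ classes from $n$ features is a basic problem of online learning. Zhdanov and Kalnishkan bound the Brier regret against linear forecasters by $\frac{nd}{4}\ln T+O(1)$ and leave open how far the constant can be lowered. We study their game under the power losses with exponent $r>1$, where $r=2$ is the Brier loss. For $r\le2$ we prove that the minimax regret is $(1+o(1))\,n(d-1)d^{1-r}\ln T$. For every $r>2$ we prove that it has order $n\min(n,d)\ln T$. When $n\ge d-1\ge2$ and $r$ decreases to $2$, its coefficient approaches $nd/4$ up to a factor $1-1/n$. Thus the coefficient jumps by a factor of about $d/4$ at the Brier loss, and the known bound is essentially the limit from the right. We also characterise the separable proper losses whose coefficient is $O(n)$ for every number of classes.

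## 1 Introduction

In online forecasting a learner predicts a sequence of outcomes and is compared with the best member of a pool of experts (see Cesa-Bianchi and Lugosi, 2006). Nothing is assumed about the source of the data. For scalar outcomes, square loss and linear experts, the regret after $T$ steps grows as $\ln T$, and the optimal coefficient is known (see Vovk, 2001; Azoury and Warmuth, 2001; Gaillard et al., 2019).

Zhdanov and Kalnishkan (2010) carry this problem over to probability forecasts for $d$ classes with $n$ features. Their asymptotically better bound has coefficient $nd/4$. It comes from running the Aggregating Algorithm on each component and projecting the result onto the simplex. They also state, without proof, a lower bound of order $\frac{d-1}{d}\ln T$. The two bounds disagree on whether the learner has to pay for the number of classes.

We answer this question for the whole family of power losses, also called Tsallis losses. It has an exponent $r>1$, contains the Brier loss at $r=2$, and tends to twice the logarithmic loss as $r\to1$. For $r\le 2$ the optimal coefficient is $n(d-1)d^{1-r}$, which falls to $n(d-1)/d$ at the Brier loss. Immediately above $r=2$ it is almost $nd/4$, provided $n\ge d-1$. So the bound of Zhdanov and Kalnishkan can be improved by a factor of about $d/4$, but no argument that varies continuously with the exponent can improve it by more than the factor $1-1/n$.

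The jump is caused by the features. Without them, all power losses with $r\ge2$ have regret $O(\ln T)$ uniformly in $d$ (see Luo et al., 2024). When $r>2$, however, a small error on a class of probability zero costs an expert almost nothing. One expert can therefore use the same feature for unrelated purposes on different pairs of classes, and the learner has to discover each use separately. With many classes the regret becomes quadratic in the number of features.

Section 2 defines the game and Section 3 derives the strategies we need. Section 4 proves the lower bounds, starting with an explicit example. Section 5 proves the remaining upper bounds. Section 6 treats general separable losses, and Section 7 compares the results with earlier work.

## 2 Framework

Fix $d\ge2$, $n\ge1$ and $X,a>0$. Let $\Omega$ be the probability simplex in $\mathbb R^d$ and put $V=\{v\in\mathbb R^d:\sum_iv^i=0\}$. We write $e_i$ for standard basis vectors. At step $t$ Reality shows a signal $x_t\in\mathbb R^n$ with $\|x_t\|_\infty\le X$, the learner chooses $\gamma_t\in\mathbf 1/d+V$, and Reality chooses $y_t\in\Omega$.

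An expert is a tuple $\alpha=(\alpha_1,\dots,\alpha_d)$ of vectors in $\mathbb R^n$ with sum zero. Its forecast is
$$
\xi(\alpha,x)=\mathbf 1/d+J_x\alpha,\qquad J_x\alpha=(\alpha_1'x,\dots,\alpha_d'x)'.
$$
We abbreviate $\xi_t(\alpha)=\xi(\alpha,x_t)$ and $J_t=J_{x_t}$. The experts form a Euclidean space $\Theta$ of dimension $N=n(d-1)$, with norm $|\alpha|^2=\sum_{i\le d}|\alpha_i|^2$. As in Zhdanov and Kalnishkan (2010), the penalty uses $\|\alpha\|^2=\sum_{i<d}|\alpha_i|^2$. Note that $\|\alpha\|^2\le|\alpha|^2\le d\|\alpha\|^2$.

A *weight* is a continuous function $\omega:(0,\infty)\to(0,\infty)$ that is integrable at zero. Put $\psi(z)=2\int_0^z\omega(|q|)\,dq$ and $\varphi(z)=\int_0^z\psi$, and define
$$
D(u,z)=\varphi(u)-\varphi(z)-\psi(z)(u-z)=2\int_z^u(u-q)\,\omega(|q|)\,dq,\qquad
\lambda(y,\gamma)=\sum_{i=1}^dD(y^i,\gamma^i).
$$
These are separable proper losses (see Gneiting and Raftery, 2007). The *power loss* with exponent $r>1$ has $\omega(q)=q^{r-2}$. For $r=2$ we get $\lambda(y,\gamma)=|y-\gamma|^2$, which is exactly the game of Zhdanov and Kalnishkan. We call a weight *Brier-like* if $0<\inf\omega\le\sup\omega<\infty$.

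Let $L_T$ and $L_T(\alpha)$ be the cumulative losses of the learner and of an expert. The minimax regret and its coefficients are
$$
R_T=\inf_{\text{learner}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{\alpha\in\Theta}\bigl(L_T-L_T(\alpha)-a\|\alpha\|^2\bigr),\qquad
c^-=\liminf_{T\to\infty}\frac{R_T}{\ln T},\quad c^+=\limsup_{T\to\infty}\frac{R_T}{\ln T}.
$$
The sequence $R_T$ is nondecreasing, since Reality can append a step with $x=0$ and $y=\mathbf 1/d$. Terms written $O(1)$ do not depend on $T$ or on the data.

We will often use the identity
$$
\lambda(y,p)-\lambda(y,\xi)=\sum_i\Bigl[(y^i-p^i)\bigl(\psi(\xi^i)-\psi(p^i)\bigr)-D(p^i,\xi^i)\Bigr].\tag{1}
$$
Its right-hand side is affine in $y$.

A *plan* for Reality chooses $x_t$ and $p_t\in\Omega$ as functions of the past outcomes, and then draws $y_t=e_i$ with probability $p_t^i$. For a plan we put
$$
\zeta_t=y_t-p_t,\qquad z_t(\alpha)=\lambda(y_t,p_t)-\lambda(y_t,\xi_t(\alpha)).
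$$
Given the past, $\zeta_t$ has mean zero and covariance $\Sigma(p_t)$, where $\Sigma(p)=\operatorname{diag}(p)-pp'$. By (1), no forecast has smaller conditional expected loss than $p_t$.

## 3 Derivation of the algorithms

### 3.1 Mixability and the minimax strategy

The three lemmas of this subsection are versions of known facts: minimax duality (Abernethy et al., 2009) and the curvature criterion for mixability (Haussler et al., 1998; van Erven et al., 2012). We prove them because our losses need not be convex in the forecast. Here $\lambda$ may be the Bregman divergence of any continuously differentiable convex function $\Phi$.

**Lemma 1.** *Let $W:\Omega\to\mathbb R$ be such that $\lambda(\cdot,\gamma)+W$ is convex for all $\gamma\in\Omega$. Then some $\gamma\in\Omega$ satisfies*
$$
\lambda(y,\gamma)+W(y)\le\sum_i\gamma^i\bigl(\lambda(e_i,\gamma)+W(e_i)\bigr)\qquad\text{for all }y\in\Omega.
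$$

*Proof.* Let $\gamma$ maximise over $\Omega$ the function
$$
f(p)=\sum_ip^i\bigl(\lambda(e_i,p)+W(e_i)\bigr)=\sum_ip^i\bigl(\Phi(e_i)+W(e_i)\bigr)-\Phi(p).
$$
Its derivative at $\gamma$ in the direction $e_j-\gamma$ equals $\lambda(e_j,\gamma)+W(e_j)-f(\gamma)$ and is nonpositive. This proves the claim at the vertices, and convexity gives the rest. ∎

**Lemma 2.** *For every compact $\mathcal B\subset\Theta$ and every $T$, some strategy with forecasts in $\Omega$ guarantees*
$$
L_T-\min_{\alpha\in\mathcal B}L_T(\alpha)\le\sup_{\text{plans}}\mathbb E\max_{\alpha\in\mathcal B}\sum_{t\le T}z_t(\alpha).
$$

*Proof.* For a continuous $f$ on $\mathcal B$, let $U_t(f)$ be the supremum of $\mathbb E\max_{\mathcal B}(f+\sum_{j>t}z_j)$ over plans for steps $t+1,\dots,T$. This functional is convex and commutes with adding constants.

Suppose that the regret accumulated before step $t$ is $f$. After seeing $x_t$, apply Lemma 1 to $W(y)=U_t\bigl(f-\lambda(y,\xi_t(\cdot))\bigr)$. Its hypothesis holds by (1). The new accumulated regret $\tilde f$ satisfies $U_t(\tilde f)\le U_{t-1}(f)$, because a plan may start with $x_t$ and $p_t=\gamma$. Hence the final regret is at most $U_0(0)$. ∎

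**Lemma 3.** *Suppose that $\eta>0$ and $\eta\lambda(p,q)\le\mathrm{KL}(p\|q)$ for all $p,q\in\Omega$. Then for any pool of experts $j$ forecasting in $\Omega$ and any prior $P_0$, some strategy with forecasts in $\Omega$ guarantees*
$$
L_T\le-\frac1\eta\ln\int e^{-\eta L_T(j)}P_0(dj).
$$

*Proof.* We run the Aggregating Algorithm. Let $P$ be the current normalised exponential weights, and put $W(y)=\eta^{-1}\ln\int e^{-\eta\lambda(y,\xi_j)}P(dj)$. With the affine functions $Z_j(y)=\lambda(y,\gamma)-\lambda(y,\xi_j)$ we have
$$
\lambda(y,\gamma)+W(y)=\eta^{-1}\ln\int e^{\eta Z_j(y)}P(dj),
$$
which is convex in $y$. The variational formula for relative entropy gives
$$
\ln\sum_i\gamma^ie^{\eta Z_j(e_i)}=\max_{p\in\Omega}\bigl(\eta Z_j(p)-\mathrm{KL}(p\|\gamma)\bigr)\le0.
$$
By Jensen's inequality the right-hand side in Lemma 1 is nonpositive. So some $\gamma$ has $\lambda(y,\gamma)\le-W(y)$ for all $y$, and these bounds telescope. ∎

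### 3.2 Component-wise algorithm

Put
$$
\mu_r=\max_{0\le q\le1}q^{r-1}(1-q)=\frac{(r-1)^{r-1}}{r^r},
$$
so that $\mu_2=1/4$. At $r=2$ the next statement is Theorem 2 of Zhdanov and Kalnishkan (2010). We follow their method and treat the non-quadratic integral in the manner of Zhdanov and Vovk (2010).

**Theorem 1.** *For the power loss with $r\ge2$, some strategy guarantees, for all $T$ and $\alpha$,*
$$
L_T\le L_T(\alpha)+da\|\alpha\|^2+\mu_r\,nd\,\ln\Bigl(1+\frac{(r-1)TX^2}{a}\Bigr).
$$
*In particular, $c^+\le\mu_r\,nd$.*

*Proof.* Component $i$ is a two-class game with loss $D$. Lemma 3 applies to it with $\eta=1/(2\mu_r)$, because $2\eta q^{r-2}\le1/(q(1-q))$. We mix the experts $1/d+\beta'x_t$, clipped to $[0,1]$, with prior density $(a\eta/\pi)^{n/2}e^{-a\eta|\beta|^2}$.

Let $\ell_y(z)$ be the loss of the clipped value of $z$, so that $\ell_y(z)\le D(y,z)$. The derivative of $\ell_y$ is $2z^{r-1}-2yz^{r-2}$ on $(0,1)$. It vanishes outside $[0,1]$ and has no upward jumps. Hence $\ell_y(z)-(r-1)z^2$ is concave. Put
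$$
Q(\beta)=a|\beta|^2+\sum_t\ell_{y_t^i}(1/d+\beta'x_t),\qquad A=aI+(r-1)\sum_tx_tx_t'.
$$
By concavity, for some vector $g$ we have $Q(\alpha_i+h)\le Q(\alpha_i)+g'h+h'Ah$ for all $h$. Gaussian integration now bounds the loss on component $i$ by
$$
Q(\alpha_i)+\frac1{2\eta}\ln\det(A/a)\le Q(\alpha_i)+\mu_rn\ln\bigl(1+(r-1)TX^2/a\bigr).
$$

Sum over $i$ and use $|\alpha|^2\le d\|\alpha\|^2$. Finally, replace the vector $\tilde\gamma$ of component forecasts by the minimiser $\gamma$ of $\lambda(\cdot,\tilde\gamma)$ over $\Omega$. First-order optimality and (1) give $\lambda(y,\gamma)\le\lambda(y,\tilde\gamma)$. The bound on $c^+$ follows by running the strategy with $a/d$ in place of $a$. ∎

## 4 Lower bounds

### 4.1 An example

We first show the effect at a finite horizon, using signals that are fixed in advance.

**Theorem 2.** *Consider the power loss with $r>2$. Let $m,k,M$ be positive integers with $2m\le d$, $m+k\le n$ and $mM\ge4^r$. For $T\ge mkM$,*
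$$
R_T\ge mk\left(\frac{6\cdot4^{-r}}{r(r-1)}\,\ln\frac{M^{1-2/r}}{2m^{2/r}}-2-\frac a{X^2}\right).
$$

*Proof.* Put $\delta=(mM)^{-1/r}\le1/4$. For $j\le m$ and $l\le k$ draw independent numbers $\beta_{jl}$ from the density $\delta^{-1}\cos^2\bigl(\pi\beta/(2\delta)\bigr)$ on $[-\delta,\delta]$. Reality shows each signal $X(e_j+e_{m+l})$ exactly $M$ times. On this signal she draws class $2j-1$ with probability $q=\frac12+\beta_{jl}$, and class $2j$ otherwise.

There is a linear expert whose forecast on this signal is
$$
\tfrac12(e_{2j-1}+e_{2j})+\sum_{i\le m}\beta_{il}(e_{2i-1}-e_{2i}).
$$
Its squared norm is at most $(m/2+2mk\delta^2)/X^2\le mk/X^2$. It is exact on the two possible classes. On each other class $i\le 2m$ it loses at most $D(0,\delta)=2\delta^r/r\le\delta^r$, and on the remaining classes it loses nothing. Its expected total loss therefore exceeds that of the true probabilities by at most $2m\delta^r\cdot mkM=2mk$.

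For $q\ge1/4$ and $z\ge0$ we have
$$
D(q,z)=2(z-q)^2\int_0^1u\,\bigl(q+u(z-q)\bigr)^{r-2}du\ge\frac{2\cdot4^{2-r}}{r(r-1)}(z-q)^2,
$$
and a negative $z$ is worse than $z=0$. So at each step the learner's expected excess loss over the true probabilities is at least this multiple of the mean square error of an estimator of $\beta_{jl}$.

The van Trees inequality (see Gill and Levit, 1995) bounds this error from below by $1/(I_0+I)$. Here $I_0=\pi^2/\delta^2$ is the Fisher information of the prior, and $I$ bounds that of the data. After $t$ occurrences of the signal we may take $I=16t/3$, since the outcomes on other signals are independent of $\beta_{jl}$. Finally,
$$
\sum_{t=0}^{M-1}\frac1{\pi^2/\delta^2+16t/3}\ge\frac3{16}\ln\frac{M\delta^2}{2}.
$$
Summing over the $mk$ signals completes the proof. ∎

For $n\ge2$ take $m=\lfloor\min(n,d)/2\rfloor$ and $k=n-m$. For fixed $r,a,X$, the regret is then at least of order $n\min(n,d)\ln T$ once $T$ exceeds a fixed polynomial in $n$. However, the factor $1-2/r$ vanishes at the Brier loss. To obtain sharp constants we let Reality adapt to her own past outcomes.

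### 4.2 A general lower bound

The next lemma controls the error made by linearising $\psi$. We use it for both lower and upper bounds. A quantity indexed by $t$ is *predictable* if it is determined by $y_1,\dots,y_{t-1}$.

**Lemma 4.** *Let $\mathcal B$ be a ball of radius at most $1$ in an affine subspace of $\Theta$, and let $\theta,L>0$ and $s\in(0,1]$. Let $\chi_t^i$ be predictable functions on $\mathcal B$ with $\theta|\chi_t^i|\le1$ and $|\chi_t^i(\alpha)-\chi_t^i(\tilde\alpha)|\le L|\alpha-\tilde\alpha|^s$. Then under any plan*
$$
\mathbb E\sup_{\alpha\in\mathcal B}\sum_{t\le T}\sum_i\bigl[\zeta_t^i\chi_t^i(\alpha)-\theta p_t^i\chi_t^i(\alpha)^2\bigr]\le\frac{dN}{\theta}\ln(3T^{1/s})+3dL.
$$

*Proof.* Fix $i$ and $\alpha$. Given the past,
$$
\ln\mathbb Ee^{\theta\zeta\chi}\le p\,(e^{\theta\chi}-1-\theta\chi)\le\theta^2p\chi^2.
$$
Thus the exponential of $\theta$ times the sum over $t$ has mean at most $1$. The ball has a $T^{-1/s}$-net of at most $(3T^{1/s})^N$ points. By Jensen's inequality the expected maximum over the net is at most $\theta^{-1}N\ln(3T^{1/s})$. Moving to the net changes each term by at most $3L/T$. Sum over $i$. ∎

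**Lemma 5.** *Let $\omega$ be any weight. Suppose that an expert $\alpha_0$ and signals $x^{(1)},\dots,x^{(m)}$ give forecasts $q_k=\xi(\alpha_0,x^{(k)})$ with positive components. Put $H^{(k)}=\operatorname{diag}\omega(q_k^i)$. Let $J^{(k)}$ be the restriction of $J_{x^{(k)}}$ to a subspace $\mathcal L\subseteq\Theta$, and define operators on $\mathcal L$ by*
$$
A=\sum_kJ^{(k)\prime}H^{(k)}J^{(k)},\qquad G=\sum_kJ^{(k)\prime}H^{(k)}\Sigma(q_k)H^{(k)}J^{(k)}.
$$
*If $A$ is positive definite, then $c^-\ge\operatorname{tr}(A^{-1}G)$.*

*Proof.* Fix $\sigma\in(0,1)$ and put $b=1+\sigma$ and $\theta=1/\sigma$. Let $\mathcal B$ be the ball of radius $\delta\le1$ about $\alpha_0$ in $\alpha_0+\mathcal L$. If $p$ and $p+v$ are the forecasts of two experts from $\mathcal B$ on $x^{(k)}$, put
$$
\chi^i=2\omega(q_k^i)v^i-\psi(p^i+v^i)+\psi(p^i).
$$
By continuity of $\omega$ we can choose $\delta$ so small that always
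$$
p^i\ge(1-\sigma)q_k^i,\qquad\theta|\chi^i|\le1,\qquad D(p^i,p^i+v^i)+\theta(\chi^i)^2\le b\,\omega(q_k^i)(v^i)^2.\tag{2}
$$

*The plan.* Reality shows the signals cyclically. In this proof $H_t,J_t$ denote the matrices $H^{(k)},J^{(k)}$ of step $t$. For a large constant $\Lambda$ put $A_t=\Lambda I+\sum_{j\le t}J_j'H_jJ_j$. Starting from $\hat\alpha_0=\alpha_0$, Reality uses
$$
p_t=\xi_t(\hat\alpha_{t-1}),\qquad g_t=J_t'H_t\zeta_t,\qquad\hat\alpha_t=\hat\alpha_{t-1}+b^{-1}A_t^{-1}g_t.
$$
She stops updating $\hat\alpha$ after the first step $\tau$ with $|\hat\alpha_\tau-\alpha_0|>\delta/2$.

The sequence $\hat\alpha_t$ is a martingale. Since $A$ is positive definite, its increments are at most $C/(\Lambda+\lfloor t/m\rfloor)$, with $C$ independent of $\Lambda$. Choose $\Lambda$ so large that the squares of these bounds sum to at most $\sigma\delta^2/4$. Then $\hat\alpha_t$ never leaves $\mathcal B$, so the plan is well defined. Chebyshev's inequality gives $\mathbb P(\tau\le T)\le\sigma$.

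*The regret.* We compare the learner with $\hat\alpha_T$. Its penalty is bounded, and the learner cannot beat $p_t$ in expectation, so
$$
R_T\ge\mathbb E\sum_tz_t(\hat\alpha_T)-O(1).
$$
The terms with $t>\tau$ vanish. For $t\le\tau$ and $\alpha\in\mathcal B$ put $v_t=J_t(\alpha-\hat\alpha_{t-1})$. By (1) and (2),
$$
z_t(\alpha)\ge2\zeta_t'H_tv_t-b\,v_t'H_tv_t-\sum_i\bigl[\zeta_t^i\chi_t^i-\theta p_t^i(\chi_t^i)^2\bigr].
$$
The functions $\chi_t^i$ are uniformly Lipschitz in $\alpha$, and we set them to zero after $\tau$. By Lemma 4, the last sum costs at most $\sigma dN\ln T+O(1)$ in total.

It remains to bound the quadratic terms. For $t\le\tau$ let
$$
F_t(\alpha)=-b\Lambda|\alpha-\alpha_0|^2+\sum_{j\le t}\bigl(2\zeta_j'H_jv_j-b\,v_j'H_jv_j\bigr).
$$
Completing the square shows by induction that
$$
F_t(\alpha)=b^{-1}\sum_{j\le t}g_j'A_j^{-1}g_j-b(\alpha-\hat\alpha_t)'A_t(\alpha-\hat\alpha_t).
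$$
At $\alpha=\hat\alpha_T$ the quadratic terms therefore sum to at least $b^{-1}\sum_{t\le\min(\tau,T)}g_t'A_t^{-1}g_t$.

Since $v'\Sigma(p)v=\min_c\sum_ip^i(v^i-c)^2$, (2) gives $\Sigma(p_t)\succeq(1-\sigma)\Sigma(q_k)$ when $x_t=x^{(k)}$. During cycle $j$ we have $A_t\preceq(j+j_0)A$ for a constant $j_0$. Hence
$$
\mathbb E\sum_{t\le\min(\tau,T)}g_t'A_t^{-1}g_t\ge(1-\sigma)^2\sum_{j\le T/m}\frac{\operatorname{tr}(A^{-1}G)}{j+j_0}.
$$
We obtain $c^-\ge b^{-1}(1-\sigma)^2\operatorname{tr}(A^{-1}G)-\sigma dN$. Let $\sigma\to0$. ∎

### 4.3 Optimality of the component-wise bound

We apply Lemma 5 with forecasts close to the edges of the simplex.

**Theorem 3.**

*(i) For the power loss with $r>2$, $d\ge3$ and $n\ge d-1$,*
$$
c^-\ge2^{-r}(nd-d+1).
$$
*For $d=4$ this improves to $c^-\ge2^{-r}nd$.*

*(ii) For any weight with $\liminf_{q\to0}\omega(q)=0$ and any integer $k$ with $1\le k\le\min(d,n)-2$,*
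$$
c^-\ge k(n-k-1)\sup_{0<q<1}\omega(q)q(1-q).
$$

*Proof.* (i) For $i\ne j$ put $x_{ij}=\frac12(e_i+e_j)-\mathbf 1/d\in V$. Identify $\mathbb R^n$ linearly with $V\times\mathbb R^{n-d+1}$, choosing the scale so that the signals
$$
(x_{ij},0),\qquad(x_{ij},\pm e_l)\qquad(i<j,\ l\le n-d+1)
$$
are admissible. Let $\alpha_0$ forecast $\mathbf 1/d+(1-\nu)x$ on $(x,\tilde x)$, where $0<\nu<1$, and take $\mathcal L=\Theta$.

We compute $A$ and $G$ in the limit $\nu\to0$. The limit of $A$ will be positive definite, so the trace converges as well. Since $r>2$, the weights of all classes other than $i,j$ tend to zero on a signal with first part $x_{ij}$. With $v=J\alpha$, this signal contributes to the quadratic forms of $A$ and $G$, respectively,
$$
2^{2-r}\bigl((v^i)^2+(v^j)^2\bigr)\qquad\text{and}\qquad2^{2-r}\cdot2^{-r}(v^i-v^j)^2.
$$
An expert consists of a linear map $\Delta:V\to V$ and of one vector $v_l\in V$ for each remaining feature. The signs $\pm$ make both forms block diagonal for this decomposition.

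For $v\in V$ we have
$$
\sum_{i<j}\bigl((v^i)^2+(v^j)^2\bigr)=(d-1)|v|^2,\qquad\sum_{i<j}(v^i-v^j)^2=d|v|^2.
$$
So each block $v_l$ contributes $2^{-r}d$ to the trace.

For the block $\Delta$ define an array $u\in\mathbb R^{d(d-1)}$ by $u_{ij}=(\Delta x_{ij})^i$ for $i\ne j$. Up to a common factor, the two forms are $|u|^2$ and $2^{1-r}|\Pi u|^2$, where $\Pi$ is the orthogonal projection onto antisymmetric arrays. For $y\in V$ put $b_{ij}=y^j+\frac2{d-2}y^i$. Comparing coordinates gives
$$
\sum_{j\ne i}b_{ij}x_{ij}=y/2\qquad\text{for every }i.
$$
Hence the maps $\Delta\mapsto u$ and $y\mapsto b$ are injective. In particular, $A$ is positive definite. The same identity gives $\sum_{i\ne j}b_{ij}u_{ij}=\frac12\sum_i(\Delta y)^i=0$. By counting dimensions, the arrays $b$ form the orthogonal complement of the $(d-1)^2$-dimensional space $U$ of arrays $u$. For $y\neq0$,
$$
\frac{|\Pi b|^2}{|b-\Pi b|^2}=\frac{(d-4)^2\sum_{i<j}(y^i-y^j)^2}{d^2\sum_{i<j}(y^i+y^j)^2}=\frac{(d-4)^2}{d(d-2)}\le1.
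$$
So the compression of $\Pi$ to $U^\perp$ has trace at most $(d-1)/2$, and trace zero if $d=4$. Since $\operatorname{tr}\Pi=d(d-1)/2$, the block $\Delta$ contributes at least $2^{-r}(d-1)^2$, and exactly $2^{-r}d(d-1)$ if $d=4$. Adding the $n-d+1$ other blocks gives the claim.

(ii) Fix $q\in(0,1)$, and let $\nu\to0$ along a sequence with $\omega(\nu)\to0$. For $j\le k+1$, let $q_j$ give probability $q$ to class $j$, probability $\nu$ to each class outside $\{j,d\}$, and the remainder to class $d$. Let $\alpha_0$ forecast $q_j$ on $Xe_j$ and ignore the features $l>k+1$. Use the signals $X(e_j+e_l)$ with $j\le k+1<l\le n$.

Let $\mathcal L$ consist of the experts in which only the classes $i\le k+1$ and the features $l>k+1$ have nonzero coefficients. Its dimension is $k(n-k-1)$. On $\mathcal L$,
$$
A\to\omega(q)X^2I,\qquad G\to\omega(q)^2q(1-q)X^2I.
$$
Lemma 5 gives the claim. ∎

For the power loss the supremum in (ii) is $\mu_r$. Taking $k=d-2$ shows that, for every fixed $r>2$, the coefficient $\mu_r\,nd$ of Theorem 1 is asymptotically exact as $d\to\infty$ and $n/d\to\infty$.

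## 5 Upper bounds

### 5.1 Reduction to a quadratic game

For $\varepsilon\in(0,1)$ define a truncated weight by $w(q)=\omega(q)$ for $q>\varepsilon$, and $w(q)=\inf_{(0,\varepsilon]}\omega$ for $0\le q\le\varepsilon$. For a sequence of signals $x_t$ and points $p_t\in\Omega$ put
$$
H_t=\operatorname{diag}w(p_t^i),\qquad A_t=I+\sum_{j\le t}J_j'H_jJ_j,\qquad S=\sum_t\operatorname{tr}\bigl(A_t^{-1}J_t'H_t\Sigma(p_t)H_tJ_t\bigr).
$$
Let $S_T(\varepsilon,\rho)$ be the supremum of $S$ over the sequences of length at most $T$ for which some expert $\alpha_0$ has $\|\xi_t(\alpha_0)-p_t\|_\infty\le\rho$ at every step.

**Lemma 6.** *Let $\omega$ be a power weight or a Brier-like weight. For every $\sigma\in(0,1)$ there is $\varepsilon$ such that, for all sufficiently small $\rho$,*
$$
R_T\le\frac{S_T(\varepsilon,\rho)}{1-\sigma}+\sigma\ln T+O(1).
$$

*Proof.* In the Brier-like case read $r=2$ below. Put $s=\min(1,r-1)$, $\theta=dN/(s\sigma)$ and $b=1-\sigma$. The function $\psi$ is $s$-Hölder on $[-1,2]$.

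*Linearisation.* For $q\in[0,1]$ and $|v|\le2\rho\le1$ write
$$
D=D(q,q+v),\qquad \Psi=\psi(q+v)-\psi(q),\qquad\chi=\Psi-2w(q)v.
$$
We claim that $\varepsilon$, and then any small enough $\rho$, can be chosen so that
$$
\theta|\chi|\le1,\qquad D-\theta q\chi^2\ge b\,w(q)v^2.\tag{3}
$$
For fixed $\varepsilon$ and small $\rho$, continuity gives the first inequality and also $D\ge(1-\sigma/2)w(q)v^2$. It remains to ensure that $\theta q\chi^2\le\sigma D/2$. For $q>\varepsilon$ this holds for small $\rho$, because $\chi=o(v)$ uniformly and $w$ is bounded away from zero there.

For $q\le\varepsilon$ it suffices to prove $q\chi^2\le C\varepsilon^sD$ with $C$ independent of $\varepsilon$ and $\rho$. There are two cases.

- If $\omega\le\bar\omega<\infty$ on $(0,2]$, then $\psi$ is increasing and $2\bar\omega$-Lipschitz on $[-1,2]$, so $\Psi^2\le4\bar\omega D$. Also $w(q)^2v^2\le2\bar\omega D$.
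- If $r<2$, then $D\ge v^2(q+|v|)^{r-2}$ and $|\Psi|\le C|v|(q+|v|)^{r-2}$. The latter follows from the mean value theorem when $|v|\le q/2$, and from $|\Psi|\le2\psi(q+|v|)$ otherwise. Hence $q\Psi^2\le C^2q^{r-1}D$. Also $qw(q)^2v^2\le2\varepsilon^{r-1}D$.

This proves (3).

*A small ball of experts.* Let $\mathcal B$ be the ball of radius $\delta\le1$ about any $\alpha_0$. Write $\xi_0$ and $\xi$ for the forecasts of $\alpha_0$ and of some $\alpha\in\mathcal B$ on the same signal. We can choose $\delta$, independently of $\alpha_0$, so that $\|\xi-\xi_0\|_\infty\le\rho$ and
$$
\lambda(y,\xi_0)-\lambda(y,\xi)\le\lambda(p,\xi_0)\qquad\text{whenever }y,p\in\Omega,\ \|\xi_0-p\|_\infty>\rho.\tag{4}
$$
Indeed, for large $|\xi_0|$ the left-hand side is $O(|\xi_0|^{r-1})$, while the right-hand side has order $|\xi_0|^r$. On a bounded set the loss is uniformly continuous and the right-hand side is bounded away from zero.

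Consider any plan. Call step $t$ *near* if $\|\xi_t(\alpha_0)-p_t\|_\infty\le\rho$, and *far* otherwise. This distinction is predictable. On a far step, (4) bounds $z_t(\alpha)$ by $z_t(\alpha_0)+\lambda(p_t,\xi_t(\alpha_0))$. This bound does not depend on $\alpha$ and has conditional mean zero, so far steps may be discarded. On a near step put $v_t=\xi_t(\alpha)-p_t$. Then (1) and (3) give
$$
z_t(\alpha)\le2\zeta_t'H_tv_t-b\,v_t'H_tv_t+\sum_i\bigl[\zeta_t^i\chi_t^i-\theta p_t^i(\chi_t^i)^2\bigr].
$$
By Lemma 4 the last sum contributes at most $\sigma\ln T+O(1)$ in total.

Set $H_t=0$ on far steps, and define on all of $\Theta$
$$
F_t(\alpha)=-b|\alpha-\alpha_0|^2+\sum_{j\le t}\bigl(2\zeta_j'H_jv_j-b\,v_j'H_jv_j\bigr).
$$
The function $F_{t-1}-b\,v_t'H_tv_t$ is a predictable quadratic with Hessian $-2bA_t$. Its maximum is at most $\max F_{t-1}$. If $\bar\alpha$ is its maximiser and $g_t=J_t'H_t\zeta_t$, then
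$$
\max F_t\le\max F_{t-1}+2\zeta_t'H_tv_t(\bar\alpha)+b^{-1}g_t'A_t^{-1}g_t.
$$
Taking expectations gives $\mathbb E\max F_T\le S_T(\varepsilon,\rho)/b$. On $\mathcal B$ the quadratic terms sum to at most $\max F_T+1$. By Lemma 2, some strategy has regret at most $S_T(\varepsilon,\rho)/b+\sigma\ln T+O(1)$ against $\mathcal B$, uniformly in $\alpha_0$.

*All experts.* Cover $\Theta$ by balls $\mathcal B_j$ of radius $\delta$ centred at the points of a lattice. Choose $\eta>0$ with $2\eta q\omega(q)\le1$ on $(0,1]$. Then $\eta D(u,z)\le u\ln(u/z)-u+z$ on $[0,1]^2$, so Lemma 3 applies. Mix the strategies of the balls with prior weights proportional to $\exp(-\eta a\min_{\mathcal B_j}\|\alpha\|^2)$. These weights are summable, and the extra loss against $\alpha\in\mathcal B_j$ is at most $a\|\alpha\|^2+O(1)$. ∎

To estimate $S$ we use the $n\times n$ matrices
$$
B_t=I+\sum_{j\le t}x_jx_j',\qquad K_{i,t}=I+\sum_{j\le t}w(p_j^i)x_jx_j'.
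$$
The form $A_t$ is the restriction of $\bigoplus_iK_{i,t}$ to $\Theta$. In the formula $g'A_t^{-1}g=\max_{\alpha\in\Theta}(2g'\alpha-\alpha'A_t\alpha)$ we may drop the constraint $\sum_i\alpha_i=0$. This gives $J_tA_t^{-1}J_t'\preceq\operatorname{diag}(x_t'K_{i,t}^{-1}x_t)$, and so
$$
\operatorname{tr}(A_t^{-1}J_t'MJ_t)\le\sum_iM_{ii}\,x_t'K_{i,t}^{-1}x_t\qquad\text{for }M\succeq0.\tag{5}
$$
Concavity of $\ln\det$ gives the usual bounds
$$
\sum_t\operatorname{tr}(A_t^{-1}J_t'H_tJ_t)\le N\ln T+O(1),\qquad\sum_tw(p_t^i)\,x_t'K_{i,t}^{-1}x_t\le n\ln T+O(1),\tag{6}
$$
and likewise $\sum_tx_t'B_t^{-1}x_t\le\ln\det B_T\le n\ln T+O(1)$.

### 5.2 Exponents up to two

Each class has its own matrix $K_{i,t}$, so Reality might hope to collect $n\ln T$ from each of them. The next lemma rules this out. It relies on the weight being nonincreasing, which is the property that fails for $r>2$.

**Lemma 7.** *For the power loss with $1<r\le2$,*
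$$
\sum_{t\le T}\sum_ip_t^i\,w(p_t^i)\,x_t'K_{i,t}^{-1}x_t\le\ln\det B_T+nd.
$$

*Proof.* For $r=2$ we have $K_{i,t}=B_t$ and the claim is immediate. Let $r<2$. For $h\in[1,\varepsilon^{r-2}]$ put $g(h)=h^{1/(r-2)}$ and $f(h)=(r-2)g(h)$. Then $f'(h)=g(h)/h$ and $-1\le f\le0$. Since $w$ is nonincreasing and $w(g(h))=h$,
$$
g(h)\bigl(w(q)-h\bigr)\ge q\bigl(w(q)-h\bigr)\qquad\text{for all }q\in[0,1].\tag{7}
$$

Fix $i$ and $t$, and write $q=p_t^i$, $w=w(q)$ and $x=x_t$. For $u\in[0,1]$ interpolate by
$$
B=B_{t-1}+uxx',\qquad K=K_{i,t-1}+uwxx'.
$$
Choose a $B$-orthonormal basis $b_1,\dots,b_n$ with $Kb_k=h_kBb_k$. The eigenvalues $h_k$ lie in $[1,\varepsilon^{r-2}]$, and
$$
B^{-1}=\sum_kb_kb_k',\qquad K^{-1}=\sum_kb_kb_k'/h_k.
$$
Our potential is $\operatorname{tr}f(B^{-1}K)$. The derivative of $B^{-1}K$ in $u$ is $B^{-1}xx'(wI-B^{-1}K)$. Therefore, by (7),
$$
\frac{d}{du}\operatorname{tr}f(B^{-1}K)=\sum_k\frac{g(h_k)}{h_k}(w-h_k)(b_k'x)^2\ge q\bigl(w\,x'K^{-1}x-x'B^{-1}x\bigr).
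$$
Integrate over $u$, using $K\preceq K_{i,t}$ and $x'B^{-1}x=\frac d{du}\ln\det B$. It follows that $qw\,x'K_{i,t}^{-1}x$ is at most the increment of the potential plus $q\ln(\det B_t/\det B_{t-1})$. The potential of each class stays in $[-n,0]$, and $\sum_ip_t^i=1$. Summing over $t$ and $i$ proves the lemma. ∎

**Theorem 4.** *For the power loss with $1<r\le2$ and all $n,d$,*
$$
c^-=c^+=n(d-1)d^{1-r}.
$$

*Proof.* For the lower bound apply Lemma 5 with $\alpha_0=0$, $\mathcal L=\Theta$ and the signals $Xe_1,\dots,Xe_n$. Here $H^{(k)}=d^{2-r}I$, and $\Sigma(\mathbf 1/d)$ acts on $V$ as $I/d$. Thus $G=d^{1-r}A$.

For the upper bound put $s=r-1\in(0,1]$. Fix a step, omit its index, and write $w_i=w(p^i)$. By the inequality of weighted means,
$$
\sqrt{p^iw_i}\le(p^i)^{s/2}\le(1-s)d^{-s/2}+s\,d^{(1-s)/2}\sqrt{p^i}.
$$
Let $\kappa_i\in[0,1]$ be the ratio of the left-hand side to the right-hand side. Let $P$ be the orthogonal projection onto the complement of the unit vector $(\sqrt{p^i})_i$. Then $v'H\Sigma(p)Hv=|P(\sqrt{p^i}\,w_iv^i)_i|^2$. The vector under $P$ is a convex combination, with coefficients $1-s$ and $s$, of
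$$
d^{-s/2}(\kappa_i\sqrt{w_i}\,v^i)_i\qquad\text{and}\qquad d^{(1-s)/2}(\kappa_i\sqrt{p^iw_i}\,v^i)_i.
$$
Convexity of the squared norm gives
$$
H\Sigma(p)H\preceq(1-s)d^{-s}H+s\,d^{1-s}M,\qquad M=\operatorname{diag}(\kappa_i\sqrt{w_i})\,\Sigma(p)\operatorname{diag}(\kappa_i\sqrt{w_i}).
$$
The matrix $M$ is positive semidefinite, and
$$
M_{ii}\le w_ip^i(1-p^i)\le w_i\bigl(d^{-2}+(1-2/d)p^i\bigr).
$$
Now (5), (6) and Lemma 7 yield
$$
S\le\Bigl[(1-s)d^{-s}n(d-1)+s\,d^{1-s}\Bigl(\frac nd+\Bigl(1-\frac2d\Bigr)n\Bigr)\Bigr]\ln T+O(1)=n(d-1)d^{-s}\ln T+O(1).
$$
Apply Lemma 6 and let $\sigma\to0$. ∎

Theorems 1, 3 and 4 together give the jump.

**Corollary 1.** *Let $d\ge3$ and $n\ge d-1$. At $r=2$, and in the limit $r\uparrow2$, the coefficient of $\ln T$ is $n(d-1)/d$. From the other side,*
$$
\frac{nd-d+1}4\le\liminf_{r\downarrow2}c^-\le\limsup_{r\downarrow2}c^+\le\frac{nd}4.
$$
*The coefficient is therefore discontinuous at the Brier loss whenever $n(d-2)^2>d(d-1)$. For $d=4$ it jumps from exactly $3n/4$ to exactly $n$.*

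### 5.3 Exponents above two

When there are more classes than features, the cost of the classes stops growing.

**Theorem 5.** *For the power loss with $r>2$ we have $c^+\le n(n+1)$ for every $d$. Consequently, for $n\ge2$,*
$$
\frac{r-2}{4^r\,r^2(r-1)}\,n\min(n,d)\le c^-\le c^+\le2n\min(n,d).
$$

*Proof.* Here $w\le1$, so the $i$th diagonal entry of $H_t\Sigma(p_t)H_t$ is at most $p_t^iw(p_t^i)$. By (5) and (6),
$$
S\le\Bigl(\sum_i\max_tp_t^i\Bigr)n\ln T+O(1).
$$
The sum in brackets is the trace of the stochastic matrix whose $i$th column is a point $p_t$ maximising $p_t^i$. For the sequences defining $S_T(\varepsilon,\rho)$, this matrix is entrywise within $\rho$ of a matrix of rank at most $n+1$.

A stochastic matrix of rank at most $n+1$ has trace at most $n+1$, because its eigenvalues lie in the unit disc. By compactness, our trace is at most $n+1+\sigma$ when $\rho$ is small. Lemma 6 now gives $c^+\le n(n+1)$.

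The final upper bound combines this with Theorem 1. The lower bound is Theorem 2 with $m=\lfloor\min(n,d)/2\rfloor$ and $k=n-m$, for which $mk\ge n\min(n,d)/6$. ∎

## 6 Other losses

The Brier loss is thus the only power loss whose coefficient is $O(n)$ uniformly in $d$. Up to bounded changes of the weight, the same holds among all the losses of Section 2. We take the weight to be constant on $[1,\infty)$, which affects only forecasts outside the simplex.

**Theorem 6.** *Let $\omega$ be a weight that is constant on $[1,\infty)$. There is a constant $C$ with $c^+\le Cn$ for all $n$ and $d$ if and only if $\omega$ is Brier-like.*

*Proof.* Suppose that $0<\omega_-\le\omega\le\omega_+<\infty$. Then $K_{i,t}\succeq\min(1,\omega_-)B_t$, and (5) gives
$$
S\le\frac{\omega_+^2}{\min(1,\omega_-)}\sum_tx_t'B_t^{-1}x_t.
$$
Lemma 6 yields $c^+\le Cn$.

Suppose that $\inf\omega=0$. By continuity, $\liminf_{q\to0}\omega(q)=0$. Theorem 3(ii) with $n=2k+1$ and $d=k+2$ gives $c^-\ge k^2\omega(1/2)/4$, which is not $O(n)$.

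Suppose that $\sup\omega=\infty$. Then $\omega$ is unbounded on $(0,1/2)$. For $q<1/2$, let $p$ give probability $q$ to each of $\lceil1/(2q)\rceil$ classes and the positive remainder to one further class. Apply Lemma 5 with $n=1$, $\mathcal L=\Theta$ and a single signal on which $\alpha_0$ forecasts $p$. Put $H=\operatorname{diag}\omega(p^i)$ and draw $y$ from $p$. Since $\zeta=y-p$ lies in $V$,
$$
\operatorname{tr}(A^{-1}G)=\mathbb E\max_{v\in V}(2\zeta'Hv-v'Hv)=\mathbb E\,\zeta'H\zeta\ge\omega(q)/4.
$$
So $c^-$ is unbounded in $d$ already for $n=1$. ∎

## 7 Discussion

We have determined how the regret of linear probability forecasting depends on the number of classes for every power loss. The coefficient $nd/4$ of Zhdanov and Kalnishkan (2010) exceeds the optimum at the Brier loss by the factor $d^2/(4(d-1))$. Their method extends continuously to all $r\ge2$, and for every $r>2$ it is asymptotically optimal when $n\gg d\gg1$.

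We do not regard the single case $r=2$ of Theorem 4 as new. Its upper bound can be obtained by adding up, over the components, the data-dependent bound behind the analyses of Vovk (2001) and Azoury and Warmuth (2001). Koolen et al. (2014) solve the Brier game without signals exactly.

For other exponents, the closest results we know have no signals. Luo et al. (2024) prove a logarithmic bound for Lipschitz proper losses, which is free of $d$ for the power losses with $r\ge2$. Fichtl et al. (2026) obtain a leading term of order $d^{2-r}\ln T$ for $r\in[1,2]$ and suspect that it is optimal. Theorem 4 establishes this order against linear experts, together with the exact constant. Theorems 2 and 3 show that for $r>2$ the bound without signals cannot simply be multiplied by $n$.

Several of our tools come from earlier work. Gaillard et al. (2019) use the van Trees inequality to bound the regret of online regression from below. Outcomes whose mean follows a shrunken running estimate underlie the analyses of the quadratic game by Takimoto and Warmuth (2000) and Abernethy et al. (2009). The expression $\operatorname{tr}(A^{-1}G)$ has the form of the penalty in Takeuchi's (1976) information criterion. Lemma 4 is an offset maximal inequality of the kind used by Rakhlin and Sridharan (2014).

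Some questions remain open. We have not found the exact coefficient for fixed $r>2$, $n$ and $d$. The strategies of Section 5 know the horizon and are not computationally efficient, and their lower-order terms depend on $d$. It would be interesting to attain the constant of Theorem 4 by an algorithm as simple as the component-wise one.
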